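# System Identification with Bounded Order and Gain but No Bound on Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite time estimates for identifying nonlinear systems with hidden state usually require a known rate at which the models forget their past. In this paper it is shown that the dimension of the state can take the place of that rate. We consider all models with inputs in a cube, with an $n$-dimensional state that depends continuously on the past input, and with incremental $\ell_2$ gain at most $\gamma$. The data is assumed to be stationary and to be a Lipschitz function of Gaussian white noise; it need not be mixing. Using Gromov's waist inequality, we prove that each such model can be made to return exactly to one state every $k$ steps, by changing the input by $O(n/k)$ per step in mean square.

It follows that the root mean square errors, computed on the periodic extension of a record of length $t$, converge uniformly over this entire nonparametric class at the rate $O(\sqrt{\ln\ln t/\ln t})$. No method achieves more than a power of $1/\ln t$, even for $n=2$. For semialgebraic families within the class, such as polynomial models and ReLU recurrent networks, the rate is $t^{-1/4}$ up to a logarithm, with no stability margin and no bound on the parameters. The exponent $1/4$ is optimal in the worst case over such families, for methods that return a member of the family.

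## 1 Introduction

A model is identified from one finite record, but it is judged by its error in steady state. The two can be compared only if the model does not remember too much. Control engineers, however, usually specify a model class by its *order* and its *gain*, and neither of these bounds the time constants. A first order filter of gain one can be as slow as we please. This raises three questions:

1. Do bounds on the order and the gain, by themselves, limit how much a nonlinear model can remember?
2. Can the family of *all* models obeying these two bounds be identified, with an error estimate that is fixed in advance?
3. For a family with finitely many parameters, what is the price of having no stability margin?

Ljung [12] reduced the consistency of prediction error methods to the uniform convergence of empirical means (UCEM), and proved this property for smoothly parametrized, uniformly exponentially stable families. Finite time versions for linear models appear in [3, 22]. Vidyasagar and Karandikar [21] gave one for nonlinear models with i.i.d. inputs. They assume that all the error functions share one modulus of fading memory, and then separately bound the P-dimension of a truncated state-space model. They aim at a rate governed by the model class rather than the data, and they close by asking for the memory argument and the state-space structure to be handled in a single step. That question is the starting point of the present paper.

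Later uniform bounds for nonlinear models with hidden state retain a prescribed rate of forgetting [5, 8, 15], as do the entropy estimates of [14]. Dependence on the mixing time has been removed or reduced for fully observed linear systems [20] and for realizable regression on observed covariates [24]. Nonparametric rates with an observed state are given in [23]. To our knowledge, no bound based on order and input-output gain alone was known for nonlinear models with hidden state. For a *linear* system, Question 1 has a classical answer. The Hankel operator has rank at most $n$ and norm at most $\gamma$ (see [6]), so the impulse response satisfies $\sum_j j|h_j|^2\le n\gamma^2$.

We replace this rank argument by a topological one. Gromov's waist inequality [9] says that every continuous map from a Gaussian space to $\mathbb R^n$ has a fibre lying within distance about $\sqrt n$ of most points. We apply it to the map that sends a block of $k$ inputs to the state produced by repeating that block forever. The fibre is then a set of *loops* at a single state, and a typical input block is close to one of them. This gives a form of regeneration, comparable in its use to Nummelin's splitting [13], but requiring neither a minorization nor a contraction.

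The answers to the three questions are as follows. They hold for models with bounded inputs and a continuous state map, and for data that is a Lipschitz function of Gaussian noise. Empirical errors are computed on the periodic extension of the record.

- The mean square influence of the inputs more than $k$ steps in the past is $O(n\gamma^2/k)$, and this order is exact (Theorem 1 and Corollary 1).
- The class of all models of order $n$ and gain $\gamma$ has the UCEM property with an explicit logarithmic rate (Theorem 3). A logarithmic rate is unavoidable (Theorem 5), although our upper and lower bounds have different exponents. Without a rate, the convergence holds for all square integrable data with bounded input that is a stationary function of an i.i.d. sequence (Corollary 2).
- For semialgebraic families the worst-case rate is $t^{-1/4}$, up to logarithms, among methods that select a member of the family (Theorems 4 and 6).

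Several auxiliary tools are standard. The use of Lipschitz dependence on the noise to obtain concentration is familiar from [4]. Counting through quantifier elimination follows [7]. The storage of many digits in one real parameter, used in Theorem 6, is a device from VC lower bounds for recurrent networks [11].

## 2 System Identification with No Restrictions on Memory

### 2.1 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $\|X\|=(E|X|^2)^{1/2}$, and $v_{i:j}=(v_i,\dots,v_j)$. The letters $C$ and $c$ denote positive absolute constants. The input set is $U=[-1,1]^m$.

A **model** is a map $h:U^{\mathbb N}\to\mathbb R^p$ that is continuous in the product topology and satisfies $h(0)=0$. Its response to $u\in U^{\mathbb Z}$ is $(hu)_i=h(u_i,u_{i-1},\dots)$. Continuity is the qualitative fading memory property of [1], and carries no rate. Offsets can be supplied through a constant input channel.

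The model has **order at most $n$**, where $n\ge1$, if there are a continuous map $\xi:U^{\mathbb N}\to\mathbb R^n$ and maps $f,g$ such that, for every input, $x_i=\xi(u_{i-1},u_{i-2},\dots)$ satisfies
$$x_{i+1}=f(x_i,u_i),\qquad (hu)_i=g(x_i,u_i).$$
We fix one such realization for each model, and write $X$ for the range of $\xi$. No smoothness of $f$ or $g$ is required. For example, suppose $f$ and $g$ are continuous, the state set is compact and invariant, and each input has exactly one doubly infinite state trajectory. Then $\xi$ has a closed graph and is therefore continuous. This covers continuous systems that contract a compact state set at any rate and in any compatible metric.

The model has **gain at most $\gamma$** if
$$\sum_i|(hu)_i-(hv)_i|^2\le\gamma^2\sum_i|u_i-v_i|^2$$
whenever $u$ and $v$ differ at finitely many times. Let $\mathcal S(n,\gamma)$ be the set of all models of order at most $n$ and gain at most $\gamma$.

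The gain inequality carries over to steady state.

**Lemma 1.** *Let $h$ have gain at most $\gamma$, and let $(u,v)$ be a pair of input processes whose joint law is invariant under the shift by $k$. Then*
$$\|(hu-hv)_{1:k}\|\le\gamma\|(u-v)_{1:k}\|.$$

**Proof:** Let $\epsilon_j$ be the supremum of $|h(a)-h(b)|$ over pasts that agree in their $j$ most recent entries. By uniform continuity, $\epsilon_j\to0$. Apply the gain inequality to $u$ and to the input that equals $v$ on $[1,Nk]$ and $u$ elsewhere. At a time $i\in[1,Nk]$, the response to the latter input is within $\epsilon_i$ of $(hv)_i$. Hence
$$|(hu-hv)_{1:Nk}|\le\gamma|(u-v)_{1:Nk}|+\Big(\sum_{i\le Nk}\epsilon_i^2\Big)^{1/2}.$$
Take $L^2$ norms, divide by $\sqrt N$, and let $N\to\infty$. ∎

### 2.2 Problem Formulation

The data is a process $(u_i,y_i)$ with law $P$. Put $z_i=(u_i,y_i/\gamma)$. The assumptions are these.

**D1.** The process is stationary, with $u_i\in U$, $y_i\in\mathbb R^p$ and $E|y_i|^2<\infty$.

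**D2.** There is a constant $\sigma\ge1$ with the following property. For each $t$ we can write $z_{1:t}=Z_t(w)$, where $w$ is a sequence of independent standard Gaussian variables, $Z_t$ is measurable, and
$$|Z_t(w)-Z_t(w')|\le\sigma|w-w'|$$
whenever $w$ and $w'$ differ in finitely many entries. It is enough that $Z_t$ be defined on a set of probability one that is closed under such changes.

Thus the mechanism producing the data has finite incremental gain, while its order and its memory are arbitrary. One example is a plant of finite gain driven by i.i.d. uniform inputs, with additive Gaussian noise of bounded spectral density. The noise may be band-limited, in which case it is not even strongly mixing. Feedback is also allowed, provided the closed loop satisfies D2. The plant need not belong to the model family.

The conditional expectation of $z_{1:t}$ given $w_1,\dots,w_L$ is a $\sigma$-Lipschitz function on $\mathbb R^L$. Its input components lie in $U$, and it converges to $z_{1:t}$ in $L^2$ as $L\to\infty$. The Gaussian Poincaré and concentration inequalities [2] therefore pass to the limit. For every 1-Lipschitz real function $\varphi$ of $z_{1:t}$,
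$$\operatorname{Var}\varphi\le\sigma^2,\qquad \Pr\{|\varphi-E\varphi|>\sigma x\}\le2e^{-x^2/2}. \tag{2.1}$$

For a stationary law $Q$ of input-output pairs, let $J_Q(h)=E_Q|y_0-(hu)_0|^2$, and write $J=J_P$.

**Problem.** Given a family $\mathcal H\subseteq\mathcal S(n,\gamma)$ and the record $z_{1:t}$, choose $\hat h\in\mathcal H$ so that $J(\hat h)$ is close to $J^*=\inf_{h\in\mathcal H}J(h)$.

The empirical error must be defined with some care. Simulation from rest does not work. Indeed, the model $x_{i+1}=(1-\epsilon)x_i+\epsilon|u_i|$ with output $x_i$ has order one and gain at most one. Its steady state output has mean $E|u_0|$, but from rest its output stays near zero for $t\ll1/\epsilon$. We therefore use the periodic steady state, as is customary in frequency domain identification [16]. Let $(\bar u,\bar y)$ be the extension of the record with period $t$, and define
$$\hat J_t(h)=\frac1t\sum_{i=1}^t|y_i-(h\bar u)_i|^2,\qquad 
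\Delta_t(\mathcal H)=\sup_{h\in\mathcal H}\Big|\sqrt{\hat J_t(h)}-\sqrt{J(h)}\Big|.$$
Only the model is run periodically; the data itself is not periodic. If $\hat h$ minimizes $\sqrt{\hat J_t}$ over $\mathcal H$ to within $\eta$, then
$$\sqrt{J(\hat h)}\le\sqrt{J^*}+2\Delta_t(\mathcal H)+\eta. \tag{2.2}$$
So it is enough to bound $\Delta_t$.

Note that $\hat J_t=J_{P_t}$, where $P_t$ is the stationary law obtained by shifting $(\bar u,\bar y)$ by a uniformly random phase. By Lemma 1, if $z$ and $z'$ are jointly stationary with laws $Q$ and $Q'$, then
$$\Big|\sqrt{J_Q(h)}-\sqrt{J_{Q'}(h)}\Big|\le\sqrt2\,\gamma\|z_0-z_0'\|. \tag{2.3}$$
In particular, $\Delta_t$ is a continuous function of the record, and so it is measurable.

## 3 Regeneration of Models of Finite Order

In this section it is shown that a small change of the input cuts the response of any model in $\mathcal S(n,\gamma)$ into blocks that do not interact. We use the following result of Gromov [9], in the form stated and proved in [10, Theorem 1.1].

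**Gaussian waist inequality.** *Let $1\le n\le L$, and let $\Psi:\mathbb R^L\to\mathbb R^n$ be continuous. Let $w$ and $w^{(n)}$ be standard Gaussian vectors in $\mathbb R^L$ and $\mathbb R^n$. There is a point $x$ such that*
$$\Pr\{\operatorname{dist}(w,\Psi^{-1}(x))\le r\}\ge\Pr\{|w^{(n)}|\le r\}\quad\text{for all }r>0.$$

In particular, the fibre is nonempty and $E\operatorname{dist}(w,\Psi^{-1}(x))^2\le n$.

Fix a model and a block length $k$. For $x\in X$ and $v\in U^k$, let $F_x(v)\in\mathbb R^{kp}$ be the block of outputs produced from the state $x$ by the input $v$. Since $x$ is produced by some past, the gain inequality shows that $F_x$ is $\gamma$-Lipschitz. Call $a\in U^k$ a **loop** at $x$ if it drives the state from $x$ back to $x$, and let $A_x$ be the set of these loops.

**Theorem 1.** *Let $h\in\mathcal S(n,\gamma)$ and $k\ge1$.*

*(i) Each $A_x$ is compact, and $|F_x(a)|\le\gamma|a|$ for $a\in A_x$.*

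*(ii) Suppose $A_x$ is nonempty, and let $\pi(v)$ be the lexicographically first point of $A_x$ nearest to $v$. Then every stationary input process $v$ satisfies*
$$\|(hv)_{1:k}-F_x(\pi(v_{1:k}))\|\le\gamma\|\operatorname{dist}(v_{1:k},A_x)\|. \tag{3.1}$$

*(iii) If the data satisfies D1 and D2, there is a state $x\in X$ for which $A_x$ is nonempty and*
$$E\operatorname{dist}(u_{1:k},A_x)^2\le\sigma^2n. \tag{3.2}$$

**Remark:** The right side of (3.2) does not depend on $k$, nor on any property of the model other than its order.

**Proof:** We first show that any past made of consecutive blocks from $A_x$ produces the state $x$. Keep its $N$ most recent blocks, and replace everything earlier by a past that produces $x$. The resulting state is $x$. As $N\to\infty$ these modified pasts converge to the original one in the product topology, so the claim follows from the continuity of $\xi$.

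Now let $\Xi(a)$ be the state produced by repeating the block $a$ throughout the past. The map $\Xi:U^k\to\mathbb R^n$ is continuous. By the claim, $a\in A_x$ implies $\Xi(a)=x$. Conversely, appending $a$ to its own periodic past leaves that past unchanged, so $\Xi(a)=x$ implies $a\in A_x$. Therefore
$$A_x=\Xi^{-1}(x).$$
This proves compactness. Applying Lemma 1 to the periodic repetition of $a$ and the zero input completes the proof of (i).

For (ii), define $v'$ by applying the Borel map $\pi$ to each block $v_{jk+1:jk+k}$, $j\in\mathbb Z$. By the claim, the state under $v'$ equals $x$ at the start of every block. Hence $(hv')_{1:k}=F_x(\pi(v_{1:k}))$. The law of $(v,v')$ is invariant under the shift by $k$, so Lemma 1 gives (3.1).

For (iii), let $L\ge n$, and let $V_L:\mathbb R^L\to U^k$ be the $\sigma$-Lipschitz conditional expectation of $u_{1:k}$ described before (2.1). Apply the waist inequality to $\Xi\circ V_L$. This gives a point $x_L\in\Xi(U^k)$ whose fibre is at mean square distance at most $n$ from $w_{1:L}$. The map $V_L$ sends this fibre into $A_{x_L}$. Consequently
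$$\|\operatorname{dist}(u_{1:k},A_{x_L})\|\le\sigma\sqrt n+\|u_{1:k}-V_L\|.$$
The last term tends to zero. Pass to a subsequence along which $x_L\to x\in\Xi(U^k)$. Every limit point of points of $A_{x_L}$ belongs to $A_x$, and $U^k$ is compact. Thus $\operatorname{dist}(v,A_x)\le\liminf_L\operatorname{dist}(v,A_{x_L})$ for every $v$. Fatou's lemma gives (3.2). ∎

The next result answers Question 1.

**Corollary 1.** *Under D1 and D2, for each $h\in\mathcal S(n,\gamma)$ and $k\ge1$ there is a function $h_k$ of $k$ inputs such that*
$$E|(hu)_0-h_k(u_{1-k:0})|^2\le4\gamma^2\sigma^2n/k.$$

**Proof:** By (3.1), (3.2) and the Lipschitz property of $F_x$, we have $\|(hu)_{1:k}-F_x(u_{1:k})\|\le2\gamma\sigma\sqrt n$. So at some position $j\le k$ the mean square difference is at most $4\gamma^2\sigma^2n/k$. The $j$-th output in $F_x(u_{1:k})$ depends only on $u_{1:j}$. Now use stationarity. ∎

The order $n/k$ cannot be improved. Let $k=jn$ and $\rho=1-1/(4j)$, and consider the filter $y_i=\rho y_{i-n}+(1-\rho)u_i$, which belongs to $\mathcal S(n,1)$. With i.i.d. uniform inputs, the best $h_k$ has error $(1-\rho)\rho^{2j}/(3(1+\rho))\ge n/(48k)$.

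## 4 A UCEM Result

Corollary 1 concerns one model at a time. Uniform convergence needs more, because a model may be tuned to the observed record. The point of (3.1) is that it applies to the empirical law $P_t$ as well as to $P$.

Put $K=k(m+p)$, and tile $\mathbb R^K$ by a grid of half-open cubes of diameter one. For a model and a state $x$ with $A_x$ nonempty, consider the graph
$$\{(a,F_x(a)/\gamma):a\in A_x\}\subseteq\mathbb R^K.$$
Call the set of tiles that it meets the **picture** of $(h,x)$. Let $N_k(\mathcal H)$ be the number of distinct pictures as $h$ ranges over $\mathcal H$ and $x$ ranges over the states of $h$.

By Theorem 1(i), every graph lies in $[-\sqrt K,\sqrt K]^K$. The tiles have side $K^{-1/2}$, so
$$\text{at most }(4K)^K\text{ tiles occur in any of the pictures.} \tag{4.1}$$
In particular, $N_k(\mathcal H)$ is always finite.

**Theorem 2.** *Suppose D1 and D2 hold, and let $\mathcal H\subseteq\mathcal S(n,\gamma)$. For $1\le k\le t$ and $0<\delta<1$, with probability at least $1-\delta$,*
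$$\Delta_t(\mathcal H)\le\gamma\sigma\left[12\sqrt{\frac nk}+12\sqrt{\frac{k(m+p)}t}+6\sqrt{\frac{\ln(4N_k(\mathcal H)/\delta)}t}\right]. \tag{4.2}$$

**Remark:** This is the analogue of [21, Theorem 2]. The assumed modulus of fading memory has been replaced by the term $\sqrt{n/k}$, which comes from the state-space structure itself. The data enters only through $\sigma$.

**Proof:** By rescaling the outputs we may take $\gamma=1$. For each $h\in\mathcal H$, fix a state as in Theorem 1(iii), and write $A,F$ for the corresponding loop set and block map. Group the models by their pictures, and choose a representative from each group. There are at most $N=N_k(\mathcal H)$ representatives, and they do not depend on the record.

Let $A',F'$ belong to the representative of $h$. For a block $(v,y)\in U^k\times\mathbb R^{kp}$, define
$$\varphi(v,y)=\operatorname{dist}(v,A'),\qquad\psi(v,y)=|y-F'(v)|.$$
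Both $\varphi$ and $\psi/2$ are nonnegative and 1-Lipschitz. We write $\|\cdot\|_Q$ for the $L^2$ norm of a function of one block under a stationary law $Q$.

*Step 1: Reduction to the representative.* For $a\in A$ there is an $a'\in A'$ such that $(a,F(a))$ and $(a',F'(a'))$ lie in the same tile. Hence $|F(a)-F'(a)|\le2$. Reversing the roles of the two models shows that $\operatorname{dist}(v,A)\le\operatorname{dist}(v,A')+1$.

For a stationary input $v$, compare $(hv)_{1:k}$ successively with $F(\pi(v_{1:k}))$, with $F'(\pi(v_{1:k}))$, and with $F'(v_{1:k})$. By (3.1), the total $L^2$ error is at most $2\|\operatorname{dist}(v_{1:k},A)\|+2$. Thus, for both $Q=P$ and $Q=P_t$,
$$\Big|\sqrt{kJ_Q(h)}-\|\psi\|_Q\Big|\le2\|\varphi\|_Q+4. \tag{4.3}$$

*Step 2: Concentration for one function.* Let $\chi$ be a nonnegative 1-Lipschitz function of a block. Define
$$R=\|\chi\|_{P_t}=\Big(\frac1t\sum_{i=1}^t\chi(\bar z_{i:i+k-1})^2\Big)^{1/2},$$
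and define $\tilde R$ in the same way with the actual process $z$ in place of $\bar z$. Each observation occurs in at most $k$ windows. So $R$ and $\tilde R$ are $\sqrt{k/t}$-Lipschitz functions of the observations.

Since $E\tilde R^2=\|\chi\|_P^2$, the variance bound in (2.1) gives
$$\big|E\tilde R-\|\chi\|_P\big|\le\sigma\sqrt{k/t}.$$
The windows in $R$ and $\tilde R$ differ only where they extend beyond time $t$, so
$$|R-\tilde R|^2\le\frac kt\sum_{i=1}^{k-1}|z_i-z_{t+i}|^2.$$
Each scalar coordinate of $z_i$ has variance at most $\sigma^2$, and its mean does not depend on $i$. Hence $E|R-\tilde R|\le2\sigma\sqrt{k/t}\sqrt K$. Applying the tail bound in (2.1) to $R$, we conclude that
$$\Pr\Big\{\big|\|\chi\|_{P_t}-\|\chi\|_P\big|>\sigma\sqrt{k/t}\,(1+2\sqrt K+x)\Big\}\le2e^{-x^2/2}. \tag{4.4}$$

*Step 3: Union bound.* Apply (4.4), with $x=\sqrt{2\ln(4N/\delta)}$, to the at most $2N$ functions $\varphi$ and $\psi/2$. Let $D$ be the resulting threshold. With probability at least $1-\delta$, every representative satisfies
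$$\|\varphi\|_{P_t}\le\|\varphi\|_P+D,\qquad\big|\|\psi\|_{P_t}-\|\psi\|_P\big|\le2D.$$
Also $\|\varphi\|_P\le\sigma\sqrt n$ by (3.2). Using (4.3) for $P$ and for $P_t$ gives
$$\sqrt k\,\Delta_t(\mathcal H)\le4\sigma\sqrt n+8+4D\le12\sigma\sqrt n+4D.$$
This implies (4.2). ∎

## 5 Bounds on the Number of Pictures

In this section Theorem 2 is applied in two cases. The first is the largest possible family, and it answers Question 2.

**Theorem 3.** *Suppose D1 and D2 hold. If $\ln\ln t\ge2$ and $\ln t\ge2(m+p)\ln\ln t$, then with probability at least $1-\delta$,*
$$\Delta_t(\mathcal S(n,\gamma))\le C\gamma\sigma\left[\sqrt{\frac{n(m+p)\ln\ln t}{\ln t}}+\sqrt{\frac{\ln(1/\delta)}t}\right].$$

**Proof:** By (4.1), $\ln N_k\le(4K)^K$. Choose
$$k=\left\lfloor\frac{\ln t}{2(m+p)\ln\ln t}\right\rfloor\ge1.$$
Then $4K\le\ln t$, and so $(4K)^K\le\exp(K\ln\ln t)\le\sqrt t$. Apart from the contribution of $\delta$, the last two terms in the bracket of (4.2) are $O(t^{-1/4})$. The first term gives the stated bound. ∎

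If no rate is wanted, D2 can be weakened considerably.

**Corollary 2.** *Suppose D1 holds and $z_i=Z((w_{i+j})_{j\in\mathbb Z})$, where $w$ is an i.i.d. sequence of random vectors and $Z$ is any measurable function. Then $\Delta_t(\mathcal S(n,\gamma))\to0$ almost surely.*

**Proof:** We may take the $w_i$ to be standard Gaussian scalars, since any random vector is distributed as a measurable function of one. Given $\eta>0$, approximate $Z$ within $\eta$ in $L^2$ by a Lipschitz function of finitely many coordinates, and project the result onto $U\times\mathbb R^p$. The process $z'$ so obtained satisfies D2 with some finite $\sigma$.

By Theorem 3 with $\delta=t^{-2}$ and the Borel–Cantelli lemma, the deviation $\Delta_t'$ for $z'$ tends to zero almost surely. Applying (2.3) to the true laws and to the empirical laws gives
$$\Delta_t\le\Delta_t'+\sqrt2\,\gamma\Big[\eta+\Big(\frac1t\sum_{i=1}^t|z_i-z_i'|^2\Big)^{1/2}\Big].$$
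By the ergodic theorem, $\limsup_t\Delta_t\le2\sqrt2\,\gamma\eta$ almost surely. Let $\eta\to0$ along a sequence. ∎

Next we consider families with finitely many parameters.

**M.** The family is $\mathcal H=\{h_\theta:\theta\in\Theta\}\subseteq\mathcal S(n,\gamma)$, where $\Theta$ is any subset of $\mathbb R^l$. There is a Boolean formula $\mathcal F(\theta,x,u,x^+,y,\zeta)$, with $\zeta\in\mathbb R^q$, built from at most $s$ polynomial equations and inequalities of degree at most $r$, where $s,r\ge2$. For $\theta\in\Theta$, $x\in X_\theta$ and $u\in U$,
$$(x^+,y)=(f_\theta(x,u),g_\theta(x,u))\iff\exists\zeta\ \mathcal F(\theta,x,u,x^+,y,\zeta).$$

The polynomial models of [21, Section 5] are described by such a formula. So are ReLU recurrent networks, including the equilibrium networks with prescribed gain of [19]; here $\zeta$ lists the values of the neurons.

**Theorem 4.** *Suppose D1, D2 and M hold. Put $\nu=n+m+p+q$ and $B=\nu(l+n)^2\ln(t\nu sr)$. If $t\ge B$, then with probability at least $1-\delta$,*
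$$\Delta_t(\mathcal H)\le C\gamma\sigma\left[\Big(\frac{nB}t\Big)^{1/4}+\sqrt{\frac{\ln(1/\delta)}t}\right].$$

**Remark:** The sample complexity is polynomial in the size of the description and in $\gamma\sigma/\epsilon$. It involves neither the magnitude of the parameters nor any time constant.

**Proof:** We use two published facts.

- An existential formula with $b$ quantified variables, $d$ free variables and $S\ge2$ polynomials of degree at most $r$ is equivalent to a quantifier-free formula with at most $(Sr)^{Cbd}$ polynomials, each of degree at most $(Sr)^{Cb}$ [18, Theorem 1.2].
- Any $M$ polynomials of degree at most $D$ in $d$ variables take at most $(CMD)^d$ sign vectors [17].

Fix one of the tiles in (4.1). The statement that it belongs to the picture of $(h_\theta,x)$ is an existential formula in the $l+n$ free variables $(\theta,x)$. The formula asserts that there are $k$ inputs, outputs and auxiliary vectors, together with intermediate states, which obey $\mathcal F$ at each step, lead from $x$ to $x$, and give a point of the tile. It has at most $k\nu$ quantified variables and at most $S=k(s+4\nu)$ polynomials.

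Eliminate the quantifiers for every tile. The picture is then determined by the signs of at most $(4K)^K(Sr)^{Ck\nu(l+n)}$ polynomials in $(\theta,x)$, of degree at most $(Sr)^{Ck\nu}$. Hence, for $k\le t$,
$$\ln N_k(\mathcal H)\le Ck\nu(l+n)^2\ln(k\nu sr)\le CkB.$$
The bracket in (4.2) is therefore at most
$$C\Big[\sqrt{n/k}+\sqrt{kB/t}+\sqrt{\ln(1/\delta)/t}\Big].$$
Take $k=\lceil\sqrt{nt/B}\rceil$, which is at most $t$ because $n\le B$. Since $B\le t$, the result follows. ∎

## 6 Limits on the Rate of Identification

In this section it is shown that the slow rates of Section 5 belong to the problem and not only to least squares. Write $\operatorname{sat}(x)=\max(-1,\min(1,x))$.

Both constructions use the following observation. If each output is a $\lambda$-Lipschitz function of $k$ consecutive inputs, then the gain is at most $\lambda\sqrt k$, because each input occurs in $k$ windows.

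**Theorem 5.** *Let $m=p=1$, and let the inputs be i.i.d. uniform on $[-1,1]$. Consider any method that constructs a predictor $\hat h$ from $(u_i)_{i\le t}$ and $y_{1:t}$. There is an $h\in\mathcal S(2,\gamma)$ such that, for the noiseless data $y=hu$,*
$$EJ(\hat h)\ge\frac{\gamma^2}{4000\,\lceil\log_2 2t\rceil^3}.$$
*This data satisfies D1 and D2 with $\sigma=2$.*

**Proof:** Put $M=\lceil\log_22t\rceil$ and $\eta=1/(18M)$. Define two state variables by
$$c_i=\min_{j\ge1}\Big(|u_{i-j}|+\frac{(j-1)\eta}M\Big),\qquad x_i=\sum_{j\ge1}3^{1-j}\operatorname{sat}(u_{i-j}/\eta).$$
They are continuous functions of the past, and they obey
$$c_{i+1}=\min(|u_i|,c_i+\eta/M),\qquad x_{i+1}=\operatorname{sat}(u_i/\eta)+x_i/3.$$
Let $a_i=\min((c_i-2\eta)_+,\eta)$. This is a 1-Lipschitz function of the last $3M$ inputs. It vanishes if one of the last $M$ inputs has absolute value at most $\eta$.

Let $s_i\in\{-1,1\}^M$ list the signs of the last $M$ inputs. For any table $\omega:\{-1,1\}^M\to\{-1,1\}$, define
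$$(h_\omega u)_i=\gamma(3M)^{-1/2}a_i\,\omega(s_i).$$
When $a_i>0$, the first $M$ terms of $x_i$ are $\pm3^{1-j}$, and each exceeds in magnitude the sum of all later terms. So $x_i$ determines $s_i$, and $h_\omega$ has order at most two.

A segment joining two input windows with different sign vectors passes through a zero of $a_i$. Hence $a_i\omega(s_i)$ is 1-Lipschitz, and $h_\omega\in\mathcal S(2,\gamma)$. A uniform variable on $[-1,1]$ is a 1-Lipschitz function of a standard Gaussian variable, which gives D2.

If the last $3M$ inputs all have absolute value at least $3\eta$, then $a_i=\eta$. This event has probability at least $1-9M\eta=1/2$. Thus
$$E(h_\omega u)_0^2\ge\frac{\gamma^2\eta^2}{6M}=\frac{\gamma^2}{1944M^3}.$$
Now choose the table $\omega$ uniformly at random. The observations reveal at most $t\le2^M/2$ of its entries, and the other entries remain independent fair signs. For a fresh input, $s_0$ is uniform and independent of $a_0$. At an unrevealed entry, the conditional mean square error of any predictor is at least $(h_\omega u)_0^2$. The average risk is therefore at least $\gamma^2/(3888M^3)$, and some table attains this bound. ∎

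**Remark:** Neither the gain bound nor the order bound can be omitted. Taking $\gamma=M^{3/2}$ above gives models of order two with uniformly bounded outputs, for which the error does not decrease with $t$. On the other hand, the delays $y_i=\pm u_{i-t}$ have gain one, and the two signs give records $z_{1:t}$ with the same law.

The last theorem completes the answer to Question 3.

**Theorem 6.** *For every sufficiently large $t$ there is a family $\mathcal H\subseteq\mathcal S(3,1)$ satisfying M, with $m=2$, $p=l=1$, and with $q,s,r$ bounded by absolute constants, that has the following property. For every method that selects $\hat h\in\mathcal H$ from $z_{1:t}$, there is a data process satisfying D1 and D2 with $\sigma=2$ for which*
$$E\sqrt{J(\hat h)}-\sqrt{J^*}\ge\frac{c\,t^{-1/4}}{\ln t}.$$

**Proof:** Put $k=\lceil\sqrt t\rceil$ and $\lambda=k^{-1/2}$. Let $\Lambda$ be the level that a standard Gaussian variable exceeds with probability $1/k$, and put $\alpha=1/\Lambda$. The usual Gaussian tail asymptotics show that $\alpha^2\ln t\to1$, and that the probability of exceeding $\Lambda+2\alpha$ is asymptotic to $e^{-2}/k$. We take $t$ large enough that this probability is at least $e^{-3}/k$ and that $\alpha\le1/2$.

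*Step 1: The models.* The input is $(b_i,e_i)$ and the state is $(\rho_i,v_i,S_i)$. Let $\chi(\rho)=\min(2\rho,1)$ and $T(v)=\operatorname{sat}(4|v|-3)$, and let $\theta\in[-1,1]$. If $b_i\ge\alpha$, set
$$\rho_{i+1}=\min(b_i/\alpha-1,1),\qquad v_{i+1}=\chi(\rho_{i+1})\theta,\qquad S_{i+1}=0.$$
If $b_i\le\alpha$, set
$$\rho_{i+1}=\big(\min(\rho_i,1-b_i/\alpha)-1/k\big)_+,\qquad v_{i+1}=\chi(\rho_{i+1})T(v_i),$$
$$S_{i+1}=\chi(\rho_{i+1})\big(S_i+\lambda\operatorname{sat}(2v_i)e_i\big).$$
Both rules give the zero state when $b_i=\alpha$, so the update is continuous. Within any $k$ steps, either the first rule applies or $\rho$ falls to zero. Hence the state is a continuous function of the last $k$ inputs. The output is
$$\tfrac12\lambda\,G_i\operatorname{sat}(S_i),\qquad G_i=\alpha(\rho_i-\tfrac12)_+.$$
These equations are described by a formula of bounded size and degree.

Suppose $G_i>0$, and let $\tau<i$ be the last time at which $b_\tau\ge\alpha$. Then $i-1-\tau<k/2$, and $\rho>1/2$ at all times in $(\tau,i]$. Therefore
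$$S_i=\lambda\sum_{j=1}^{i-1-\tau}\omega_je_{\tau+j},\qquad\omega_j=\operatorname{sat}(2T^{j-1}(\theta)).$$
The map $T$ sends each of $[1/2,1]$ and $[-1,-1/2]$ onto $[-1,1]$. So every $\omega\in\{-1,1\}^k$ arises from some $\theta$. Choose one such $\theta$ for each $\omega$, and let $\mathcal H=\{h_\omega\}$.

On the open set where $G_i>0$, we have $b_\tau>3\alpha/2$ and $b_j<\alpha/2$ for $\tau<j<i$, so $\tau$ is locally constant. On that set $G_i$ and $S_i$ are locally 1-Lipschitz in the input window, and $G_i\le\alpha/2$. The output is continuous and vanishes off the set. It is therefore a $\lambda$-Lipschitz function of the last $k$ inputs, and $\mathcal H\subseteq\mathcal S(3,1)$.

*Step 2: The data.* Let $w,w'$ be independent standard Gaussian sequences. Define the law $P_\omega$ by
$$b_i=\operatorname{sat}((w_i-\Lambda)_+),\qquad e_i=\operatorname{sat}(w_i'+d_i),\qquad y_i=1,$$
where $d_i=\lambda G_i\omega_{i-\tau}$ if $G_i>0$, and $d_i=0$ otherwise. As in Step 1, $d_i$ is a $\lambda$-Lipschitz function of the preceding $k$ values of $b$. So the map $b\mapsto d$ has gain at most one, and D2 holds with $\sigma=2$.

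Under $P_\omega$, and conditionally on $b$ with $G_i>0$, the variable $S_i$ of the model $h_{\omega'}$ has the law of
$$\lambda\sum_{j=1}^{i-1-\tau}\operatorname{sat}(g_j+\lambda G_{\tau+j}\beta_j),\qquad\beta_j=\omega_j\omega_j', \tag{6.1}$$
where the $g_j$ are independent standard Gaussian variables. The mean output is thus a function $\mu(\beta)$ of the coordinatewise product $\beta=\omega\omega'$.

The function $\mu$ is odd. Changing one sign in $\beta$ changes (6.1) by at most $\lambda^2\alpha$, and so changes $\mu$ by at most $\lambda^3\alpha^2/4$. For uniformly random $\beta$, the bounded differences inequality [2] gives
$$\ln Ee^{x\mu(\beta)}\le x^2\lambda^4\alpha^4/128\quad\text{for all real }x. \tag{6.2}$$

*Step 3: The matched model has a large mean.* Let $\beta=\mathbf 1$. By symmetry and monotonicity, the conditional mean of the output given $b$ is always nonnegative.

Consider the event that, for some integer $L\in[k/32,k/16]$, we have $b_{i-1-L}\ge2\alpha$ and the next $L$ values of $b$ are zero. The events for different $L$ are disjoint, so its probability is at least
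$$(k/32-1)\,\frac{e^{-3}}k\,(1-1/k)^{k/16}\ge c.$$
On this event, $\alpha/4\le G\le\alpha/2$ at all times in $(\tau,i]$. Hence $D=\lambda^2\sum_{j=1}^LG_{\tau+j}$ lies in $[\alpha/128,\alpha/32]$.

Write (6.1) as $S^0+W$, where $S^0=\lambda\sum_{j=1}^L\operatorname{sat}(g_j)$. The variable $S^0$ is symmetric with variance at most $1/16$, so $\Pr\{|S^0|>1/2\}\le1/4$. Moreover, $0\le W\le D\le1/2$, and
$$EW\ge D\Pr\{-1\le g_1\le1/2\}\ge D/2.$$
It follows that
$$E\operatorname{sat}(S^0+W)\ge E\big[W\,\mathbf 1_{\{|S^0|\le1/2\}}\big]\ge D/4.$$
Thus there is an absolute constant $c_1>0$ such that
$$\mu(\mathbf 1)\ge c_1\lambda\alpha^2. \tag{6.3}$$

*Step 4: The matched model cannot be found.* Choose $\omega$ uniformly at random, and write $\hat h=h_{\hat\omega}$. The process $b$ is independent of $\omega$. Given $b$, the record is a function of $t$ independent Gaussian variables of variance one, whose means satisfy $|d_i|\le\lambda\alpha/2$. Comparison with zero means shows that the mutual information $I$ between $\omega$ and $\hat\omega$ is at most $t\lambda^2\alpha^2/8$.

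Under the product of the two marginal laws, $\omega\hat\omega$ is uniform. The variational formula for relative entropy [2] and (6.2) therefore give
$$xE\mu(\omega\hat\omega)\le I+x^2\lambda^4\alpha^4/128\quad\text{for all }x>0.$$
Optimizing over $x$, we obtain
$$E\mu(\omega\hat\omega)\le\lambda^3\alpha^3\sqrt t/16\le\lambda\alpha^3/16. \tag{6.4}$$

Under $P_\omega$, the error $J(h_{\omega'})$ equals $1-2\mu(\omega\omega')$ plus a term in $[0,\lambda^2\alpha^2]$. By (6.3) and (6.4), for large $t$,
$$E[J(\hat h)-J(h_\omega)]\ge2c_1\lambda\alpha^2-\lambda\alpha^3/8-\lambda^2\alpha^2\ge c_1\lambda\alpha^2.$$
The same lower bound therefore holds under $P_\omega$ for some fixed $\omega$. Since $J^*\le J(h_\omega)$ and all the errors are at most $4$, we have $\sqrt{J(\hat h)}-\sqrt{J^*}\ge(J(\hat h)-J(h_\omega))/4$. Finally, $\lambda\alpha^2\ge ct^{-1/4}/\ln t$. ∎

## 7 Conclusions

For data satisfying D1 and D2, bounds on order and incremental gain are enough for finite time identification. The memory estimate and the state-space structure, treated separately in [21], come from one argument: a continuous state in $\mathbb R^n$ always admits a set of loops close to the typical input block.

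Some questions remain. For the full class, the best achievable mean square error in the noiseless case lies between constant multiples of $(\ln t)^{-3}$ and $\ln\ln t/\ln t$, and we have not determined the exponent. We have not addressed the computation of the least squares estimate. Also, our bounds concern the mean square error under the law of the data. They do not bound the worst-case gain of the modelling error, which a robust controller design would require.
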